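# Linear-Time TensorLog Inference by a Single Induction

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the tractability theorem behind the probabilistic logic TensorLog. The proof places a vector on every logical variable and removes literals one at a time. One induction handles single clauses, alternative clauses and nested calls, for predicates of any arity, without appealing to belief propagation. The running time is linear in the database and in the theory with its calls expanded. The published statement omits this expansion and admits certain cyclic clauses. We show that both points need correcting: unconditionally for networks of sums and products, and under the Triangle Hypothesis for general algorithms.

## 1 Introduction

### 1.1 Motivation

TensorLog (Cohen, Yang, & Mazaitis, 2017, 2020) scores an answer to a query by the total weight of its proofs. Consider the following theory, which recommends items that a user's active friends like.

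```
rec(U,I)   :- friend(U,F), active(F), likes(F,I).
likes(F,I) :- bought(F,I).
likes(F,I) :- follows(F,B), makes(B,I).
```
*Figure 1: A small recommendation theory.*

The query `rec(ann,I)` may have quadratically many proofs, and the relation `likes` may be quadratically larger than the database. Even so, all the answers can be scored in linear time.

Theorem 2 of Cohen et al. (2017), their main result, asserts this in general: for non-recursive "polytree-limited" theories, answer probabilities take time linear in the sizes of the theory and the database. Their argument converts each clause to a factor graph, connects it with auxiliary factors, and cites the correctness of belief propagation on trees. Further factors account for alternative clauses. Calls between predicates are justified by an equivalence with spliced factor graphs, which is asserted without proof.

### 1.2 Approach and Contributions

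We prove a more general statement, in which *every* variable of a goal carries an arbitrary vector of weights. A literal, with the vectors on its arguments, is then a problem of the same kind as the body of a clause that defines it. The proof needs only the distributive law and one repeated step: evaluate a deepest literal, and store the result on its parent variable. Input-output modes, auxiliary factors and splicing disappear, and so does the restriction to arity two.

Section 2 states the theorem and Section 3 proves it. It covers every theory to which the original argument applies, with the running time that the original algorithm achieves. **It differs from the published wording in two respects.**

1. The size of the theory is measured after expanding calls. This agrees with the earlier account of Cohen (2016), where time is measured by the number of message-passing steps.
2. We exclude derived predicates from cycles such as `a(X,Y),b(X,Y)`. The published definition admits these cycles, although the result on trees used in its proof does not.

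We do not prove the unrestricted wording. Theorem 2 below shows that it is false for the kind of network TensorLog builds, and that dropping either qualification would give near-linear-time triangle counting. Theorem 3 gives a polynomial bound that needs neither qualification. The main proof uses neither of these supplementary results.

## 2 Background

### 2.1 Deductive DBs

A *database* $\mathcal{DB}$ is a set of ground facts $f$ with weights $\theta_f\ge0$. We put $\theta_f=0$ for $f\notin\mathcal{DB}$, and write $\mathcal C$ for the set of database constants. A *goal* is a list of literals $p(X_1,\dots,X_a)$, with $a\ge1$. A *theory* $\mathcal T$ is a set of clauses $A\leftarrow G$, whose head $A$ is a literal and whose body $G$ is a goal.

We keep the conventions of Cohen et al. (2017): clauses contain no constants, and the variables of a head are distinct and occur in its body. A predicate is *derived* if it heads a clause. A theory is *non-recursive* if its predicates can be ordered so that each comes after those used in its clauses' bodies. All theories below are non-recursive.

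The sizes $|G|$, $|\mathcal T|$ and $|\mathcal{DB}|$ count argument positions. We assume that symbols are numbered and that facts and clauses are grouped by predicate, which takes one pass over the input. Arithmetic operations have unit cost.

### 2.2 Stochastic deductive KGs

A *proof* of a ground literal $f$ is either the database fact $f$, or a clause $A\leftarrow G$ together with an assignment $\sigma$ of constants to its variables such that $\sigma A=f$, and a proof of $\sigma B$ for each $B\in G$. Its weight is the product of the weights of the facts it uses, with multiplicity. These proofs correspond to the successful derivations of a top-down prover that selects the leftmost literal.

Let $w(f)$ be the total weight of the proofs of $f$. Grouping them by their first step gives

$$
w(f)=\theta_f+\sum_{(A\leftarrow G)\in\mathcal T}\ \sum_{\sigma:\,\sigma A=f}\ \prod_{B\in G}w(\sigma B). \tag{1}
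$$

A *query* $Q$ has a variable in one position and constants in the others, as in $p(c,Y)$, $p(Y,c)$ or $p(Y)$. For its ground instances $f$ we set $\Pr(f\mid Q)=w(f)/Z$, where $Z$ is their total weight and is assumed positive. This is the semantics of stochastic logic programs (Cussens, 2001). When all arities are at most two, the pair $\mathcal T,\mathcal{DB}$ is a *stochastic deductive knowledge graph* (SDKG).

### 2.3 Complexity of reasoning

The *factor graph* of a goal has a vertex for each variable and each literal occurrence. For each argument position, an edge joins the literal to the variable in that position. A goal is *acyclic* if this multigraph is a forest. In particular, no literal of an acyclic goal repeats a variable.

Cohen et al. instead state their hypothesis using the *influence graph*, which joins two literals when they share a variable. An SDKG is *polytree-limited* if the influence graph of every body is a forest. This still allows two kinds of *short cycle* in the factor graph: a literal $q(X,X)$, or two literals on the same two distinct variables. It also excludes some acyclic bodies, such as the first in Figure 1.

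The *expanded size* of a goal counts a clause body once for each call to it:

$$
t(G)=|G|+\sum_{B\in G}\ \sum_{G'}t(G'),
$$

where the inner sum runs over the bodies of the clauses for the predicate of $B$. We write $t=t(Q)$.

**Theorem 1.** *Let $\mathcal T$ be non-recursive, and suppose that either*

*(a) every clause body is acyclic, with predicates of any arity; or*

*(b) $\mathcal T,\mathcal{DB}$ is a polytree-limited SDKG with no derived predicate on a short cycle.*

*Then $\Pr(f\mid Q)$ can be computed for all answers $f$ together in time $O(t\cdot|\mathcal{DB}|)$.*

For a fixed theory the time is $O(|\mathcal{DB}|)$. It is $O(|\mathcal T|\cdot|\mathcal{DB}|)$ whenever the expansion uses each clause a bounded number of times.

### 2.4 Complexity of variants

One might hope to allow derived predicates on short cycles, or to replace $t$ by $|\mathcal T|$. Either change brings in triangle counting.

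**Theorem 2.** *Let $H$ be a graph with $n=2^k\ge4$ vertices and $m\ge1$ non-negatively weighted edges. Let $\Delta$ be the sum, over its triangles, of the product of their edge weights. One can build, in time linear in its size, a non-recursive polytree-limited SDKG with a query whose two possible answers have weights $\Delta$ and $1$. This can be done in either of two ways:*

*(a) $\mathcal T$ is a fixed theory of three clauses, and $|\mathcal{DB}|=O(m)$;*

*(b) every body is acyclic, $|\mathcal T|=O(\log n)$, $t=\Theta(n)$, and $|\mathcal{DB}|=O(m+n\log n)$.*

The construction is in the appendix. It has two consequences.

*General algorithms.* The Triangle Hypothesis says that no word-RAM algorithm detects a triangle in time $m^{1+o(1)}$ (see Mengel, 2025). Take unit weights, and arrange that $n=O(m)$ by deleting isolated vertices and then padding. One answer has probability $1/(1+\Delta)$. So a word-RAM algorithm with running time $O(|\mathcal T|\cdot|\mathcal{DB}|)$ on either family would refute the hypothesis.

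*Networks of sums and products.* Schnorr (1976) proved that computing $\sum_{0\le a<b<c<n}x_{ab}x_{bc}x_{ac}$ from the variables and positive rational constants, using only $+$ and $\times$, takes at least $\binom n3-1$ additions. TensorLog computes unnormalized weights in this model. For complete $H$, both families therefore need $\Omega(n^3)$ operations, whereas $|\mathcal T|\cdot|\mathcal{DB}|=O(n^2\log n)$. In family (b), this lower bound matches the $O(t\cdot|\mathcal{DB}|)$ of Theorem 1.

Polynomial time does hold for the whole published class, as the appendix also shows.

**Theorem 3.** *For every non-recursive polytree-limited SDKG, all the probabilities $\Pr(f\mid Q)$ can be computed in time $O(|\mathcal{DB}|+|\mathcal T|\cdot|\mathcal C|^3)$.*

## 3 Efficient inference by removing literals

### 3.1 Numeric encoding of goals and queries

Vectors are non-negative and indexed by $\mathcal C$. Write $\mathbf u_c$ for the one-hot vector of $c$, and $\mathbf 1$ for the all-ones vector. Let $N$ be the larger of $|\mathcal C|$ and the greatest number of facts of any one predicate, so that $N\le|\mathcal{DB}|$.

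Let $\mathbf v=(\mathbf v_X)_{X\in V}$ be a family of vectors, where $V$ contains the variables of a goal $G$. For $Y\in V$, define

$$
S_Y(G,\mathbf v)=\sum_{\sigma:V\to\mathcal C}\Big(\prod_{X\in V}\mathbf v_X[\sigma X]\Big)\Big(\prod_{B\in G}w(\sigma B)\Big)\,\mathbf u_{\sigma Y}. \tag{2}
$$

Queries are a special case. For $Q=p(c,Y)$, take $G=p(X,Y)$, $\mathbf v_X=\mathbf u_c$ and $\mathbf v_Y=\mathbf 1$. Entry $d$ of (2) is then $w(p(c,d))$. In general we replace each constant of $Q$ by a new variable carrying its one-hot vector. Normalizing takes time $O(N)$, so it remains to compute (2).

### 3.2 Inference for acyclic theories

The algorithm is shown in Figure 2. Each invocation has its own copy of $\mathbf v$, with one vector for each variable of $G$.

> **define** $\mathrm{eval}(G,\mathbf v,Y)$:
>
> 1. Root the factor graph of $G$ at $Y$, and root each other component at any variable.
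> 2. For each literal $B$, deepest first, with parent $W$:
>    - (i) Set $\mathbf s=\mathbf 0$. For each database fact $\sigma B$, add $\theta_{\sigma B}\prod_{X\in B}\mathbf v_X[\sigma X]$ to $\mathbf s[\sigma W]$.
>    - (ii) For each clause $B\leftarrow G'$, add $\mathrm{eval}(G',\mathbf v',W)$ to $\mathbf s$. Here $\mathbf v'$ agrees with $\mathbf v$ on the variables of $B$ and is $\mathbf 1$ on the rest of $G'$.
>    - (iii) Set $\mathbf v_W=\mathbf s$. Discard $B$, its child variables and their vectors.
> 3. Return $\mathbf v_Y\prod_R\|\mathbf v_R\|_1$, where $R$ ranges over the roots other than $Y$.

*Figure 2: The inference algorithm. In (ii), each clause for the predicate of $B$ is renamed to have head $B$ and otherwise fresh variables. This is possible because neither $B$ nor a head repeats a variable.*

**Lemma.** *If $G$ and all clause bodies are acyclic, then $\mathrm{eval}(G,\mathbf v,Y)$ returns $S_Y(G,\mathbf v)$ in time $O(t(G)\,N)$.*

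*Proof.* We use induction on $t(G)$, so the calls in (ii) are correct. We show that an iteration of step 2 preserves the sum (2), taken over the remaining literals and variables.

First, after (ii) we have

$$
\mathbf s=\sum_{\sigma:\,\mathrm{vars}(B)\to\mathcal C}\Big(\prod_{X\in B}\mathbf v_X[\sigma X]\Big)\,w(\sigma B)\,\mathbf u_{\sigma W}. \tag{3}
$$

To see this, expand $w(\sigma B)$ by (1). The terms $\theta_{\sigma B}$ give (i). A clause $B\leftarrow G'$ gives a sum over $\sigma$ and its extensions to the variables of $G'$. That sum is $S_W(G',\mathbf v')$, which is added in (ii).

Next, the variables of $B$ other than $W$ are its children. None of them is $Y$, which is a root. Any other literal containing one of them is deeper than $B$, and has already been discarded. We may therefore sum over these variables first in (2). By (3), this replaces the factors $w(\sigma B)\prod_{X\in B}\mathbf v_X[\sigma X]$ by $\mathbf s[\sigma W]$ and leaves the other factors alone. This is exactly step (iii).

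When the loop ends, only the roots remain. The sum (2) then factors into the value returned in step 3.

Apart from its recursive calls, an invocation on $G$ takes time $O(|G|\,N)$. This includes setting up its vectors and adding its result into its caller's $\mathbf s$. The sizes of the goals of all invocations add up to $t(G)$, by definition. ∎

Together with Section 3.1, this proves Theorem 1(a).

As an example, take the query `rec(ann,I)` in Figure 1. Write $\mathbf M_p$ for the weight matrix of $p$, $\mathbf a$ for the weight vector of `active`, and $\circ$ for the entrywise product. Removing the three literals of the first clause performs the updates

$$
\mathbf v_F\leftarrow\mathbf u_{\rm ann}\mathbf M_{\rm friend},\qquad
\mathbf v_F\leftarrow\mathbf v_F\circ\mathbf a,\qquad
\mathbf v_I\leftarrow\mathbf v_F\mathbf M_{\rm bought}+(\mathbf v_F\mathbf M_{\rm follows})\mathbf M_{\rm makes}.
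$$

### 3.3 Polytree-limited theories

We reduce Theorem 1(b) to the lemma. A cycle of a factor graph through three or more literals gives a cycle of the influence graph. Hence a polytree-limited body has only short cycles, and by hypothesis these involve no derived predicates. In each clause reachable from $Q$, we remove them using new database predicates:

- Replace $q(X,X)$ by $r(X)$, with $\theta_{r(c)}=\theta_{q(c,c)}$.
- Replace two literals $B,B'$ on the variables $X,Y$ by $r(X,Y)$, with $\theta_{r(\sigma X,\sigma Y)}=\theta_{\sigma B}\,\theta_{\sigma B'}$.

Each new predicate has at most $N$ facts. It is built in time $O(N)$, by a scan in the first case and by radix sorting and merging two lists in the second. There are at most $t$ replacements. They preserve every product in (1), do not increase $t$, and leave the bodies acyclic. The lemma now applies, which completes the proof of Theorem 1. ∎

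### 3.4 Differentiable inference

The compilation properties needed for learning follow from Figure 2. The order of removal depends only on the clause and on which head variable is the root. An SDKG thus needs at most two subroutines per clause, and their schedules can all be generated in time $O(|\mathcal T|)$. The subroutines only add and multiply weights, so the normalized output is differentiable in $\theta$ wherever $Z>0$.

## 4 Related Work

### 4.1 TensorLog and variable elimination

The theorem and the idea of calling a derived predicate on a vector are due to Cohen (2016) and Cohen et al. (2017). Our numbering and quotations refer to the 2017 text. Passing bindings into subgoals is also the idea behind magic sets (Bancilhon, Maier, Sagiv, & Ullman, 1986).

Summing out the leaves of a tree is classical. It underlies acyclic query evaluation (Yannakakis, 1981), variable elimination (Dechter, 1999), and the sum-product algorithm (Aji & McEliece, 2000; Kschischang, Frey, & Loeliger, 2001). For one clause over database predicates, our lemma is that standard argument, and we claim no novelty for it.

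The simplification concerns whole theories. Statement (2) is preserved both by removing a literal and by entering a clause. The induction for one clause therefore proves the entire theorem, at the cost of substituting (1) into (3). No graphical model for the whole program has to be built or justified.

### 4.2 Unfolding and grounding

Another route unfolds the theory into a union of conjunctive queries, checks that unfolding preserves weights and acyclicity, and applies an acyclic-query algorithm to each. This needs those checks in addition to the elimination argument. It also gives a weaker bound: a body with $k$ calls to a two-clause predicate produces $2^k$ queries, while $t=O(k)$.

Zhao, Deep, Koutris, Roy, and Tannen (2024) use join trees to ground Datalog programs with acyclic rules over semirings. Their general bound is linear in the database for unary derived predicates, and cubic in $|\mathcal C|$ for binary programs. Theorem 3 is a non-recursive form of this known cubic bound, which in the Boolean case goes back to Yannakakis (1990). Peterseim and Lopuhaä-Zwakenberg (2026) similarly evaluate each subroutine of a bounded-treewidth probabilistic program as a matrix. Tabulating derived relations avoids expanding calls, but can take quadratic space even for Figure 1.

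### 4.3 Lower bounds

Reductions from triangle detection are standard for cyclic queries (Mengel, 2025), and Theorem 2(a) is one of them. Theorem 2(b) is in the spirit of Abboud, Backurs, Bringmann, and Künnemann (2017), who give conditional evidence that for some problems on grammar-compressed inputs, decompressing first is optimal.

## 5 Concluding Remarks

Once every variable carries a vector, the tractability of TensorLog follows from one induction and the distributive law. The proof also identifies the relevant hypothesis and size measure: acyclic factor graphs, of any arity, and the size of the theory with calls expanded. For networks of sums and products, the resulting bound is attained on the instances of Theorem 2(b).

## Appendix A. Proofs

### Proof of Theorem 2

Number the vertices $0,\dots,n-1$. The database has a fact `e(a,b)` for each edge with $a<b$, carrying the weight of that edge. It also has the facts `zero(0)` and `one(1)`. All facts other than those of `e` have weight 1. The query is `ans(Y)`, and both theories contain

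```
ans(Y)   :- zero(Y).
p_0(X,Y) :- e(X,U), e(U,V), e(Y,V).
```

By (1), $w(p_0(c,c))$ is the total weight of the triangles with least vertex $c$. Hence $\sum_c w(p_0(c,c))=\Delta$.

For (a), add the clause

```
ans(Y) :- one(Y), p_0(X,X).
```

All influence graphs are forests, and the answers `ans(1)` and `ans(0)` have weights $\Delta$ and 1. The other kind of short cycle serves equally well: replace `p_0(X,X)` by `p_0(U,V),eq(U,V)`, with a fact `eq(c,c)` for each database constant.

For (b), let $\oplus$ denote bitwise exclusive or. Add the facts $s_j(a,a\oplus2^j)$ for $0\le a<n$ and $0\le j<k$. In place of the clause added in (a), use the following clauses, again for $0\le j<k$:

```
p_{j+1}(X,Y) :- p_j(X,Y).
p_{j+1}(X,Y) :- s_j(X,U), p_j(U,V), s_j(V,Y).
ans(Y)       :- one(Y), zero(U), p_k(U,V), zero(V).
```

All factor graphs and influence graphs are forests. Put $d_j(c)=w(p_j(c,c))$. Equation (1) gives $d_{j+1}(c)=d_j(c)+d_j(c\oplus2^j)$, so by induction

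$$
d_j(c)=\sum_{0\le i<2^j}d_0(c\oplus i).
$$

Thus `ans(1)` has weight $d_k(0)=\Delta$, and `ans(0)` has weight 1. The expanded sizes $t_j=t(p_j(X,Y))$ satisfy $t_0=8$ and $t_{j+1}=2t_j+6$, so $t=\Theta(n)$. There are $2k+3$ clauses of bounded size and $m+nk+2$ facts. ∎

### Proof of Theorem 3

Process the derived predicates so that each follows those it calls, and tabulate $w$ for each. When a clause $A\leftarrow G$ is reached, all the predicates of $G$ have tables. We may regard them as database predicates with at most $|\mathcal C|^2$ facts each.

Remove the short cycles of $G$ as in Section 3.3. By the lemma, one run of eval on $G$ now takes time $O(|G|\,|\mathcal C|^2)$. If $A=p(X,Y)$, run it with root $Y$ once for each $c\in\mathcal C$, taking $\mathbf v_X=\mathbf u_c$ and all other vectors equal to $\mathbf 1$. If $A=p(Y)$, one run with all vectors equal to $\mathbf 1$ suffices.

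This gives the clause's contribution to (1) for every instance of $A$, in time $O(|G|\,|\mathcal C|^3)$. Adding these contributions to the database weights gives the table for $p$. Summing the costs over clauses, and normalizing the entries that match $Q$, gives the stated bound. ∎

### A remark on the cost model

Counting arithmetic operations is necessary for any bound polynomial in $|\mathcal T|$ on exact answers, by the usual repeated-squaring example. Give $q_0(0)$ and $q_0(1)$ the weights 1 and 2, and take the clauses $q_{j+1}(Y)\leftarrow q_j(Y),q_j(Y)$ for $0\le j<k$. This theory is polytree-limited and has size $O(k)$. However, $\Pr(q_k(0)\mid q_k(Y))=1/(1+2^{2^k})$, whose denominator has more than $2^k$ bits.

## References

Abboud, A., Backurs, A., Bringmann, K., & Künnemann, M. (2017). Fine-grained complexity of analyzing compressed data: Quantifying improvements over decompress-and-solve. In *FOCS*.

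Aji, S. M., & McEliece, R. J. (2000). The generalized distributive law. *IEEE Transactions on Information Theory*, 46(2), 325–343.

Bancilhon, F., Maier, D., Sagiv, Y., & Ullman, J. D. (1986). Magic sets and other strange ways to implement logic programs. In *PODS*.

Cohen, W. W. (2016). TensorLog: A differentiable deductive database. arXiv:1605.06523.

Cohen, W. W., Yang, F., & Mazaitis, K. R. (2017). TensorLog: Deep learning meets probabilistic DBs. arXiv:1707.05390.

Cohen, W. W., Yang, F., & Mazaitis, K. R. (2020). TensorLog: A probabilistic database implemented using deep-learning infrastructure. *Journal of Artificial Intelligence Research*, 67, 285–325.

Cussens, J. (2001). Parameter estimation in stochastic logic programs. *Machine Learning*, 44(3), 245–271.

Dechter, R. (1999). Bucket elimination: A unifying framework for reasoning. *Artificial Intelligence*, 113, 41–85.

Kschischang, F. R., Frey, B. J., & Loeliger, H.-A. (2001). Factor graphs and the sum-product algorithm. *IEEE Transactions on Information Theory*, 47(2), 498–519.

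Mengel, S. (2025). Lower bounds for conjunctive query evaluation. arXiv:2506.17702.

Peterseim, B., & Lopuhaä-Zwakenberg, M. (2026). Fixed-parameter tractable inference for discrete probabilistic programs, via string diagram algebraisation. In *LICS*. arXiv:2604.25321.

Schnorr, C. P. (1976). A lower bound on the number of additions in monotone computations. *Theoretical Computer Science*, 2(3), 305–315.

Yannakakis, M. (1981). Algorithms for acyclic database schemes. In *VLDB*.

Yannakakis, M. (1990). Graph-theoretic methods in database theory. In *PODS*.

Zhao, H., Deep, S., Koutris, P., Roy, S., & Tannen, V. (2024). Evaluating Datalog over semirings: A grounding-based approach. arXiv:2403.12436.
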